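# Many-term syllogisms without existential import need infinitely many quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coherence-based semantics of Pfeifer and Sanfilippo, the Aristotelian figures constrain their conclusions only when an existential import assumption is added. We consider figures with any number of logically independent terms and any pattern of categorical premises. We ask which quantifiers are needed to draw a nontrivial conclusion in every figure that admits one. *Every* and *No* suffice if import is assumed for all terms, or for one term from which the premises lead to the subject of the conclusion. In both cases we characterize the informative figures. Without import, *Every* suffices for the figures that admit an affirmative conclusion, and this yields a graphical characterization of total coherence. For negative conclusions, however, no finite set of quantifiers suffices: for each such set we construct an informative figure in which no mood built from that set constrains the conclusion. Finally, without import, deciding whether a figure has a conclusive Aristotelian mood is NP-complete, and deciding whether it is informative is NP-hard.

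## 1. Motivation and outline.

Traditional syllogistics separates the *figure* of an argument, which is the arrangement of its terms, from its *mood*, which is the choice of its quantifiers. Intermediate quantifiers like *Most* add many valid moods to the traditional figures [11]. Each of these figures, however, already has valid Aristotelian moods. Can new quantifiers produce a conclusion in a figure where Aristotle's four produce none? If so, how many quantifiers are needed?

We study these questions in the semantics of Pfeifer and Sanfilippo [12] (see also [5]), where a categorical sentence with subject $X$ and predicate $Y$ is a constraint on the coherent conditional probability $p(Y|X)$. They show that Figures I, II, and III are *probabilistically non-informative*: whatever probabilities the premises have, every value of $p(P|S)$ is coherent. The traditional syllogisms are recovered by adding an existential import assumption.

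With more premises, conclusions can be drawn without import. For instance, *Every S is M*, *Every M is S*, and *Every M is P* yield *Every S is P*. This is the Equivalence rule of Kraus, Lehmann, and Magidor [7]. Their Loop rule, studied under coherence in [6], is another example. We therefore allow figures with any number of terms, in which a term may occur in any number of premises.

There is a reason to expect that the values 0 and 1 reveal all informative figures. By a result of Gilio and Ingrassia [4], all assessments on a finite family of conditional events are coherent as soon as all $\{0,1\}$-valued ones are. We confirm this expectation under two kinds of existential import, and for affirmative conclusions without import. Our main result (Theorem 3) is that it fails for negative conclusions without import, and that no finite addition of quantifiers repairs it.

Among related work, Lukasiewicz [9] proves that computing tight bounds from *given* numerical premises over basic events is NP-hard, and that bidirectional trees of such premises with positive values are always satisfiable. Lai, Endrullis, and Moss [8] characterize the digraphs that can be realized by *Most*. Endrullis and Moss [2] show that a syllogistic with *Most* needs infinitely many inference *rules*. In our problem only the figure is given, and the quantifiers are to be chosen.

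The paper is organized as follows. Section 2 reduces coherence to a condition on strongly connected sets of terms. Section 3 treats figures with existential import, and the later sections make no import assumption. Section 4 treats affirmative conclusions and total coherence. Section 5 contains the main result, and Section 6 the complexity results. Section 7 concludes.

## 2. Preliminary notions and results on coherence.

In this section we define figures and moods, recall two facts on coherence, and prove three propositions.

**Figures and moods.** *Terms* are logically independent events. For distinct terms $X,Y$, the *arc* $X\to Y$ denotes the conditional event $Y|X$, with *subject* $X$ and *predicate* $Y$. A finite family of arcs is thus a directed graph.

A *figure* consists of a finite family $G$ of arcs, called *premises*, and a further arc $e=(S\to P)\notin G$, called the *conclusion*. We set $D=G\cup\{e\}$. If $x\in[0,1]^G$ is an assessment on the premises, $(x,z)$ denotes its extension by $p(P|S)=z$.

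A *quantifier* is any nonempty subset of $[0,1]$. As in [12], the Aristotelian quantifiers are
$$\mathrm A=\{1\},\qquad \mathrm E=\{0\},\qquad \mathrm I=(0,1],\qquad \mathrm O=[0,1).$$

**Definition 1.** Let $Q$ be a set of quantifiers. A *$Q$-mood* of a figure assigns a member of $Q$ to each premise. It is *g-coherent* if some coherent $x$ takes its values in the assigned quantifiers. We denote by $\Sigma$ the set of all $z$ such that $(x,z)$ is coherent for some such $x$. The mood is *conclusive* if it is g-coherent and $\Sigma\ne[0,1]$. The figure is *informative* if there are a coherent $x$ on $G$ and a $z\in[0,1]$ such that $(x,z)$ is not coherent.

Thus a mood is conclusive when it validly implies, in the sense of [12, Section 3], a nontrivial constraint on $p(P|S)$. Every figure with a conclusive mood is informative.

**Coherence.** We use the following facts on finite families of conditional events (see [12, Theorems 1 and 4] and the references given there).

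* **(F1)** An assessment $(p_j)$ on $(E_j|H_j)$ is coherent if and only if, for each nonempty subfamily, some finite measure $\mu$ on the constituents gives positive mass to the disjunction of the conditioning events of the subfamily and satisfies $\mu(E_jH_j)=p_j\mu(H_j)$ for all its members.
* **(F2)** The coherent extensions of a coherent assessment to one further conditional event form a nonempty closed interval.

It is convenient to represent such measures by sets. A *model* interprets each term as a measurable set in a finite nonatomic measure space. We write $|X|$ for the mass of $X$, ignore null sets, and call $X$ *nonempty* if $|X|>0$. A model *satisfies* the value $v$ on $X\to Y$ if $|X\cap Y|=v|X|$. If $X$ is nonempty, the *ratio* of this arc is $|X\cap Y|/|X|$. By (F1), the ratios form a coherent assessment on any family whose subjects are nonempty.

**Clusters.** Given an assessment, call an arc *positive* if its value is positive. The *clusters* are the strongly connected components of the graph of positive arcs. A model *realizes* a cluster $C$ if all terms of $C$ are nonempty and the model satisfies the assessment on all arcs with subject in $C$. A cluster with one term is always realizable.

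The next result specializes the usual analysis by zero-layers (see, e.g., [1]) to categorical sentences. For a related decomposition of Walley's coherence, see [10].

**Proposition 1.** *An assessment on a family of arcs is coherent if and only if each of its clusters is realizable.*

*Proof.* Let the assessment be coherent, and let $C$ be a cluster with more than one term. Apply (F1) to the arcs with subject in $C$. In the resulting model some term of $C$ is nonempty. Nonemptiness propagates along satisfied positive arcs, so the model realizes $C$.

Conversely, let $F$ be a nonempty subfamily. Among the clusters that contain subjects of $F$, choose one, $C$, from which none of the others can be reached by positive arcs. Take a model realizing $C$ and make all subjects of $F$ outside $C$ empty. The arcs of $F$ with such subjects are now satisfied trivially. An arc from $C$ to such a subject has value 0, so it is still satisfied. Hence (F1) holds. ∎

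**Definition 2.** An arc $X\to Y$ is *loose* in a family if there is no other arc $X'\to Y$ such that $X$ and $X'$ can reach each other without using $X\to Y$.

An arc is loose if it is the only arc leaving its subject, or the only arc entering its predicate. A loose arc remains loose in every subfamily containing it.

**Proposition 2.** *Let $g$ be loose in $F$. Every coherent assessment on $F\setminus\{g\}$ extends coherently by the value 0 on $g$. Consequently, a coherent assessment on $F$ remains coherent when values of loose arcs are lowered.*

*Proof.* Let $g=(X\to Y)$. Giving $g$ the value 0 does not change the clusters. Let $C$ be the cluster of $X$. By looseness, no other arc leads from $C$ to $Y$. In particular $Y\notin C$. We can therefore make $Y$ empty in a model realizing $C$, and Proposition 1 gives the first assertion. The second follows from (F2), one arc at a time. ∎

**Proposition 3.** *Let $x$ be coherent on the premises of a figure, and let $C$ be the cluster of $S$ for $(x,1)$. Suppose that in some model all terms of $C$ are nonempty, and every arc of $D$ with subject in $C$ has ratio at least its value under $(x,1)$, with equality unless the arc is loose in $D$. Then $(x,1)$ is coherent.*

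*Proof.* Let $F$ be the family of arcs with subject in $C$. The ratios are coherent on $F$. By Proposition 2, so is the restriction of $(x,1)$ to $F$. As $C$ is a cluster of this restriction, it is realizable. Every other cluster of $(x,1)$ is a cluster of $x$ which does not contain $S$, and hence is realizable too. Proposition 1 applies. ∎

## 3. Figures with existential import.

In this section we show that *Every* and *No* suffice under two kinds of import. Let $R(X)$ be the set of terms reachable from $X$ in $G$, including $X$.

* *Full import* requires $p(T)>0$ for every term $T$.
* *Import for $T$*, where $T$ is a fixed term with $S\in R(T)$, requires $p(T)>0$.

The second kind includes the assumptions used in [12] for Figures I, II, and III, where $T$ is the subject of the minor premise.

Call an assessment *admissible* if it has a coherent extension that meets the import assumption. Under import, Definition 1 is read with "admissible" in place of "coherent". By (F1), an assessment is admissible if and only if it is coherent and is satisfied on all its arcs by one model in which the required terms are nonempty. Indeed, such a model serves for every subfamily that contains an import event.

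The same criterion results if $p(T)>0$ is replaced by $p(T|H)>0$, where $H$ is the disjunction of the subjects of $D$. Hence part (b) below also covers the *conditional event existential import* of [12].

**Theorem 1.**

*(a) Under full import, a figure is informative if and only if some term $T$ satisfies $S\in R(T)$ and $R(T)\cap R(P)\ne\emptyset$.*

*(b) Under import for a term $T$ with $S\in R(T)$, a figure is informative if and only if $R(T)\cap R(P)\neq\emptyset$, or the premises with subject in $R(P)$ do not form a tree directed away from $P$.*

*In both cases the condition can be checked in linear time, and every informative figure has a conclusive $\{\mathrm A,\mathrm E\}$-mood.*

*Proof.* Each condition can be checked by a bounded number of graph searches.

*Sufficiency.* Suppose that $S\in R(T)$ and $R(T)\cap R(P)\neq\emptyset$. Assign 0 to the premises that enter $R(T)$ from outside, and 1 to all others. This assessment is admissible: interpret the terms in $R(T)$ by one nonempty set and the remaining terms by a disjoint nonempty set.

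Consider any model satisfying it with $T$ nonempty. Then $T\subseteq S$. If $P\in R(T)$, then $T\subseteq P$, so $0\notin\Sigma$. Otherwise, some path from $P$ first enters $R(T)$ by an arc $X\to Y$. Then $P\subseteq X$, $T\subseteq Y$, and $X\cap Y=\emptyset$. Hence $T\subseteq S\setminus P$, and $1\notin\Sigma$.

In the remaining case of (b), $R(T)$ and $R(P)$ are disjoint. Choose a spanning tree of $R(P)$ directed away from $P$. Some premise $X\to Y$ within $R(P)$ is not in this tree. Assign 1 to the tree arcs and to the premises within $R(T)$, and 0 to all others.

The model in which the terms of $R(T)$ coincide and are nonempty, while all other terms are empty, satisfies this assessment. It realizes the clusters in $R(T)$, and all other clusters have one term. So the assessment is admissible. In any model satisfying it with $T$ nonempty, we have $T\subseteq S$ and $P\subseteq X\cap Y=\emptyset$. Thus $\Sigma=\{0\}$.

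*Necessity.* Suppose that the condition fails. Let $x$ be admissible, with a model $\mu$ as in the criterion above, and let $z\in[0,1]$. Call a set $\mathcal X$ of terms *closed* if no premise leaves it. In that case the model $\mu_{\mathcal X}$, obtained by making all terms outside $\mathcal X$ empty, still satisfies $x$.

Case (a). Let $\mathcal X$ be the union of the sets $R(T)$ that contain $S$, and let $\mathcal Y$ be the set of terms from which $S$ is not reachable. Both sets are closed, together they contain all terms, and $\mathcal X\cap R(P)=\emptyset$.

Rescale $\mu_{R(P)}$ so that $|P|=|S|$, and superimpose it on $\mu_{\mathcal X}$ so that $|S\cap P|=z|S|$. No premise joins $\mathcal X$ and $R(P)$, so the result satisfies $(x,z)$. Now add a disjoint copy of $\mu_{\mathcal Y}$, in which $S$ is empty. The new model satisfies $(x,z)$ and has all terms nonempty. Hence $(x,z)$ is admissible.

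Case (b). Since $S\notin R(P)$, the arc $e$ lies on no cycle, and $x$ and $(x,z)$ have the same clusters. The cluster of $S$ lies in $R(T)$, and no premise with subject in $R(T)$ mentions $P$. In a model realizing this cluster we may therefore redefine $P$ as a subset of $S$ of mass $z|S|$. So $(x,z)$ is coherent.

Define $P$ in the same way in $\mu_{R(T)}$. Then go down the tree on $R(P)$, choosing each term as a subset of its parent with the prescribed proportion. This model satisfies $(x,z)$ and has $T$ nonempty. Hence $(x,z)$ is admissible. ∎

## 4. Affirmative conclusions and total coherence.

From now on no existential import is assumed. We first determine the figures in which some premise probabilities imply *Some S is P*.

**Theorem 2.** *For a figure, the following are equivalent:*

1. *there is a coherent $x$ on $G$ such that $(x,0)$ is not coherent;*
2. *the conclusion is not loose in $D$;*
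3. *the mood with $\mathrm A$ on every premise has $\Sigma=\{1\}$.*

*Proof.* The assessment with all values 1 is coherent, because all terms can be interpreted by the same nonempty set. So (3) implies (1). By Proposition 2, (1) implies (2).

Assume (2). Then there is a premise $X\to P$ with $X$ in the strongly connected component of $S$ in $G$. Give all premises the value 1, and let $z$ be a coherent extension. The cluster of $S$ contains this component, and in a model realizing it we have $S\subseteq X\subseteq P$. Hence $z=1$. ∎

**Corollary 1.** *The assessment $[0,1]^F$ on a family $F$ of arcs is totally coherent, that is, all its points are coherent, if and only if every arc of $F$ is loose.*

*Proof.* If all arcs are loose, apply Proposition 2 to the assessment with all values 1. If some arc is not loose, apply Theorem 2 with that arc as the conclusion. ∎

**Remark 1.** An arc is loose whenever the remaining arcs contain no directed cycle. Corollary 1 therefore contains the total coherence results of [12] for Figures I, II, and III and for the pair $(P|S,S|P)$. It also covers Figure IV, and every sorites whose premises form a simple chain between $S$ and $P$.

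## 5. Negative conclusions and generalized quantifiers.

In this section we construct figures $\Phi_k$, $k\ge1$, with $4k+6$ terms. We first show that each of them is informative. We then show that any fixed finite set of quantifiers fails to detect this for large $k$.

### 5.1. Coherence and probability propagation in $\Phi_k$.

The terms of $\Phi_k$ are $M,K,L,P,N,V_0$, and $W_i,Z_i,U_i,V_i$ for $i=1,\dots,k$. We set $S=V_k$, and the conclusion is $S\to P$. The premises are listed in Table 1.

| Group | Premises | Values in the assessment $x^{(k)}$ |
|---|---|---|
| core | $M\to K,\quad M\to L$ | $1$ |
| core | $K\to L,\quad L\to K$ | $1/(k+1)$ |
| links | $K\to P,\quad P\to N,\quad L\to V_0$ | $1$ |
| links | $N\to M$ | $1/(k+1)$ |
| stage $i$ | $V_{i-1}\to W_i,\quad U_i\to W_i,\quad Z_i\to V_i$ | $1$ |
| stage $i$ | $W_i\to M$ | $1/(k+i)$ |
| stage $i$ | $P\to Z_i$ | $(i+1)/(k+1)$ |
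| stage $i$ | $Z_i\to U_i$ | $(k+i)/(k+i+1)$ |

*Table 1. The premises of $\Phi_k$, where $i=1,\dots,k$.*

Every arc outside the core, including the conclusion, is loose in $D$. For $K\to P$, the only other arc entering $P$ has subject $S$, and $S$ cannot be reached from $K$ without $K\to P$. Each of the remaining arcs is the only one leaving its subject or the only one entering its predicate.

**Proposition 4.** *The assessment $x^{(k)}$ is coherent, and $(x^{(k)},z)$ is coherent if and only if*
$$0\le z\le\frac{k+1}{2k+1}.$$

*Proof.* Write $Z_0=L$. On the real line, take
$$M=[0,1],\qquad K=P=N=[0,k+1],$$
$$Z_i=V_i=[-k,i+1]\quad(0\le i\le k),\qquad U_i=W_i=[-k,i]\quad(1\le i\le k).$$
The ratios of the premises are given by $x^{(k)}$, and the ratio of the conclusion is $(k+1)/(2k+1)$. By Proposition 2, all smaller values of $z$ are coherent too.

Conversely, let $(x^{(k)},z)$ be coherent with $z>0$. Then all terms form one cluster. Take a model realizing it with $|M|=1$. Since $M\subseteq K\cap L$, we have
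$$|K|=|L|=(k+1)|K\cap L|\ge k+1.$$
On the other hand, $K\subseteq P\subseteq N$ and $|N|\le k+1$. Hence $K=P$, $|P|=k+1$, and $L\cap P=M$. It follows that $|Z_i\cap P|=i+1$ for $0\le i\le k$.

We prove by induction that $|Z_i|\ge k+i+1$. This holds for $i=0$. Assume it for $i-1$. Since $Z_{i-1}\subseteq V_{i-1}\subseteq W_i$ and $|W_i|\le k+i$, we obtain $W_i=Z_{i-1}$. From $U_i\subseteq W_i$ we get $|U_i\cap P|\le i$. Therefore
$$\frac{|Z_i|}{k+i+1}=|Z_i\setminus U_i|\ \ge\ |Z_i\cap P|-|U_i\cap P|\ \ge\ 1,$$
which completes the induction. Finally, $Z_k\subseteq S$ gives $z\le |P|/|S|\le (k+1)/(2k+1)$. ∎

### 5.2. Moods of $\Phi_k$.

**Theorem 3.** *For every finite set $Q$ of quantifiers there is a figure which, without existential import, is informative but has no conclusive $Q$-mood. More precisely, $\Phi_k$ is such a figure, for a finite or infinite set $Q$, in each of the following cases:*

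*(a) the infimum of every member of $Q$ is 0 or 1, and $k\ge1$;*

*(b) for some $0<\delta<1/2$, the infimum of every member of $Q$ lies in $\{0,1\}\cup[\delta,1-\delta)$, and $(1-\delta)^{k-1}\le\delta^3$.*

The idea is as follows. In Proposition 4, stage $i$ forces $Z_i$ to reach outside $P$ because $Z_i\cap P$ is larger than $Z_{i-1}\cap P$. With quantifiers from $Q$, these intersections would have to grow by a fixed factor at each stage, while the premises also keep them bounded. So at some stage nothing is forced, and from there on all terms can be moved inside $P$.

*Proof.* Every finite $Q$ satisfies (b) for small $\delta$ and large $k$, and $\Phi_k$ is informative by Proposition 4. Fix a g-coherent $Q$-mood. As the conclusion is loose, it is enough to prove that $1\in\Sigma$.

*Step 1. Choice of the assessment.* Call a premise outside the core *weak* if its quantifier has infimum 0, and *strong* otherwise. Take a coherent $x$ belonging to the mood. By Proposition 2 we may lower its values, within their quantifiers, so that:

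* a weak premise has value 0 whenever its quantifier contains 0;
* every strong premise has value 1 in case (a), and a value in $[\delta,1-\delta]\cup\{1\}$ in case (b).

Let $C$ be the cluster of $S$ for $(x,1)$. We will construct a model with the following property.

$(*)$ All terms of $C$ are nonempty, and $S\subseteq P$. Among the premises with subject in $C$, the core premises have ratio equal to their value, the strong ones have ratio at least their value, and the positive weak ones have positive ratio.

This is sufficient. The quantifier of a positive weak premise contains arbitrarily small positive numbers. So we can lower the value of each such premise with subject in $C$ below its ratio, while staying in the mood and keeping the same clusters. Proposition 3 then gives $1\in\Sigma$.

*Step 2. Degenerate cases.* If $C=\{S\}$, any model with $S=P$ nonempty has property $(*)$. Assume $C\neq\{S\}$. The only arc entering $S$ comes from $Z_k$, and the only arc entering $Z_k$ comes from $P$. Therefore
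$$C=C_0\cup\{Z_k,S\},$$
where $C_0$ is the cluster of $P$ for $x$. Take a model realizing $C_0$. Notice that $S\notin C_0$, because $S$ is the subject of no premise.

If $Z_k\notin C_0$, then also $U_k\notin C_0$, and the only premise from $C_0$ to $\{Z_k,U_k,S\}$ is $P\to Z_k$. Redefining $Z_k=U_k=S=P$ gives $(*)$.

We may thus assume $Z_k\in C_0$, so that the premises with subject in $C$ are those with subject in $C_0$. Every path in $G$ from $Z_k$ to $P$ passes through $M$. Hence $M\in C_0$, and we normalize $|M|=1$.

*Step 3. A common part.* Replace every term $X$ other than $K$ and $L$ by $X\cup M$. The core is unchanged, and no ratio of a premise with subject in $C_0$ decreases. Indeed, for $K\to P$ and $L\to V_0$ only the predicate grows. For any other premise $X\to Y$ outside the core, $X\setminus Y$ does not grow and $X$ does not shrink.

Define the *target* of a stage premise to be its value if the premise is strong and has its subject in $C_0$, and to be 0 otherwise. All stage premises now have ratio at least their target.

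Below we change only $W_i,Z_i,U_i,V_i$ with $i\ge1$, and these sets will always contain $M$. So the core and the links are unaffected, and all stage premises have positive ratio. It remains to achieve $S\subseteq P$ while meeting the targets.

*Step 4. Compression.* A *scale* on a set $X\supseteq M$ is an increasing family of subsets $X[t]$, $t\ge1$, with $X[1]=M$ and $|X[t]|=\min\{t,|X|\}$. As the measure is nonatomic, there is a scale passing through any given set between $M$ and $X$.

To *compress* a set $Y\supseteq M$ into $X$ means to replace it by $X[\,|Y|\,]$. The sets $M$ and $X$ are their own compressions. For $Y,Y'\supseteq M$ and $1\le t\le |Y|$, we have
$$\frac{\big|X[t]\cap X[\,|Y'|\,]\big|}{|X[t]|}\ \ge\ \min\Big\{1,\frac{|Y'|}{|Y|}\Big\}\ \ge\ \frac{|Y\cap Y'|}{|Y|}.\tag{1}$$

Put $a_i=|Z_i\cap P|$, so that $1\le a_i\le|Z_i|$. Given a scale on $P$ and $1\le j\le k$, the *cut at $j$* is the following change:

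* replace $Z_i$ by $P[a_i]$ for $i\ge j$;
* compress into $P$ the terms $V_i$ for $i\ge j$, and the terms $U_i,W_i$ for $i>j$.

After the cut, $S\subseteq P$. The ratios of the premises $P\to Z_i$ are unchanged. By (1), no other ratio decreases, except possibly that of $Z_j\to U_j$.

*Step 5. Choice of the cut.* Let $\alpha_j,\beta_j,\gamma_j$ be the targets of $Z_j\to U_j$, $U_j\to W_j$, and $W_j\to M$, respectively. Masses below refer to the model at the end of Step 3. We distinguish three cases.

Case (i): $\alpha_j\in\{0,1\}$ for some $j$. This always holds under assumption (a). Cut at $j$, using a scale that passes through $Z_j\cap P$. If $\alpha_j=0$, there is nothing to check. If $\alpha_j=1$, the new $Z_j$ is contained in the old one, and hence in $U_j$.

Case (ii): $\beta_j=0$ or $\gamma_j=0$ for some $j$. Cut at $j$ and replace $U_j$ by $U_j\cup P$. If $\gamma_j=0$, also replace $W_j$ by $W_j\cup P$. Now $Z_j\to U_j$ has ratio 1. As in Step 3, these replacements can decrease only the ratio of a premise whose target is 0.

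Case (iii): neither of the previous cases holds. Then we are under assumption (b), and $\delta\le\alpha_j\le1-\delta$ and $\beta_j,\gamma_j\ge\delta$ for all $j$. Hence
$$1=|M|\ge\delta|W_j|\ge\delta^2|U_j|\ge\delta^3|Z_j|\ge\delta^3a_j.$$
There is a $j\ge2$ with
$$a_{j-1}\ge(1-\delta)a_j.\tag{2}$$
Indeed, (b) implies $k\ge2$, and otherwise we would have
$$1\le a_1<(1-\delta)^{k-1}a_k\le\delta^3a_k\le1.$$

Choose a scale on $P$ that passes through $Z_{j-1}\cap P$, and a scale on $Z_{j-1}$ that agrees with it for $t\le a_{j-1}$. Cut at $j$, and compress $V_{j-1}$, $W_j$, and $U_j$ into $Z_{j-1}$. By (1), the ratios of
$$Z_{j-1}\to V_{j-1},\qquad V_{j-1}\to W_j,\qquad U_j\to W_j,\qquad W_j\to M$$
do not decrease. The new sets $Z_j$ and $U_j$ both contain $P[t]$, where $t=\min\{a_j,a_{j-1},|U_j|\}$. We have $a_{j-1}\ge\alpha_ja_j$ by (2), and $|U_j|\ge\alpha_j|Z_j|\ge\alpha_ja_j$. Thus $t\ge\alpha_ja_j$. As the new $Z_j$ has mass $a_j$, the premise $Z_j\to U_j$ meets its target.

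In all three cases we obtain $(*)$, and so $\Sigma=[0,1]$. ∎

**Example 1.** The figure $\Phi_1$ has ten terms and fourteen premises. By Theorem 3(a), no g-coherent choice of *Every*, *No*, *Some*, and *Some … not* constrains its conclusion. This remains true if premises may be omitted, since an omitted premise corresponds to the quantifier $[0,1]$. By Proposition 4, however, premises that use only *Every*, *Exactly half*, and *Exactly two thirds* imply *At most two thirds of S are P*.

**Remark 2.** In $\Phi_k$ we have $S\in R(P)$. By Theorem 1, each $\Phi_k$ has a conclusive $\{\mathrm A,\mathrm E\}$-mood under either kind of import considered in Section 3. The need for further quantifiers in these figures is therefore due to the absence of import.

## 6. Recognizing informative figures.

In this section we show that the linear-time tests of Theorem 1 have no polynomial-time counterpart without import, unless P = NP. We use the theorem of Fortune, Hopcroft, and Wyllie [3]: given a directed graph with four distinct vertices $K,T,P,L$, it is NP-complete to decide whether there are vertex-disjoint paths from $K$ to $T$ and from $P$ to $L$.

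**Theorem 4.** *Without existential import, it is NP-hard to decide whether a given figure is informative. For every set $Q$ containing $\mathrm A$ and $\mathrm E$, it is NP-hard to decide whether a given figure has a conclusive $Q$-mood. For $Q=\{\mathrm A,\mathrm E,\mathrm I,\mathrm O\}$, the latter problem is NP-complete.*

*Proof.* Take an instance of the disjoint paths problem. Delete the arcs entering $K$ and those leaving $L$, which does not change the answer. Subdivide each remaining arc by a new vertex. Add a new vertex $S$ with arcs $T\to S$ and $e=(S\to P)$, and call the resulting graph $\Gamma$. The answer is "yes" if and only if some simple path from $K$ to $L$ in $\Gamma$ uses $e$.

Consider the figure with $D=\Gamma\cup\{K\to L,\ L\to K\}$ and conclusion $e$. Every arc of $\Gamma$ is loose in $D$, because it is the only arc entering, or the only arc leaving, a new vertex.

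*If the answer is "yes", there is a conclusive $\{\mathrm A,\mathrm E\}$-mood.* Assign 1 to $L\to K$ and to the premises on a simple path from $K$ to $L$ through $e$. Assign 0 to all other premises. The positive premises form a simple path, so this assessment is coherent by Proposition 1. If $z>0$, then $K$ and $L$ lie in one cluster. A model realizing it would have $L\subseteq K$, $K\cap L=\emptyset$, and $L$ nonempty, which is impossible. Hence $\Sigma=\{0\}$.

*If the answer is "no", the figure is not informative.* Let $x$ be coherent on $G$. As $e$ is loose, it suffices to show that $(x,1)$ is coherent. Let $C$ be the cluster of $S$ for $(x,1)$. The arc $L\to K$ is the only one entering $K$ and the only one leaving $L$. So $C$ contains both of these terms or neither. If it contains neither, interpret all terms by the same nonempty set and apply Proposition 3.

Suppose that $K,L\in C$. Then $L\to K$ is positive, and there is a simple positive path from $K$ to $L$, which cannot use $e$. Hence $K$ and $L$ lie in one cluster $C_0$ of $x$. Take a model realizing $C_0$. For a walk $w$ in $\Gamma$ that starts at $K$ and has values $v_1,\dots,v_r$ under $(x,1)$, with $r\ge1$, put
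$$f(w)=\big(|L\setminus K|+v_1|K|\big)\,v_2\cdots v_r\ \le\ |K\cup L|.$$

We claim that $f(w)\le|L|$ if $w$ ends at $L$. Deleting cycles keeps the first arc and does not decrease $f$. So we may assume that $w$ is a simple path $K=X_0,\dots,X_r=L$, and then it avoids $e$. If some $v_i$ is 0, the claim is clear. Otherwise the path lies in $C_0$. Then $|X_1\cup L|\ge|L\setminus K|+v_1|K|$ and, for $i\ge2$,
$$|X_i\cup L|\ \ge\ |X_{i-1}\cup L|-(1-v_i)|X_{i-1}|\ \ge\ v_i\,|X_{i-1}\cup L|.$$
These inequalities give $|L|\ge f(w)$, as claimed.

For $X\ne K$, let $m(X)$ be the supremum of $|L|$ and of all $f(w)$ with $w$ ending at $X$. By the claim, $m(L)=|L|$. Keep the sets $K$ and $L$, and fix an increasing chain of sets from $L$ to $K\cup L$ with all intermediate masses. Reinterpret every other term $X$ as the member of this chain of mass $m(X)$.

An arc $K\to Y$ of $\Gamma$ with value $v$ now satisfies
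$$|K\cap Y|=m(Y)-|L\setminus K|\ge v|K|.$$
For any other arc $X\to Y$ of $\Gamma$ with value $v$, we have $m(Y)\ge v\,m(X)$, so its ratio $\min\{1,m(Y)/m(X)\}$ is at least $v$. The ratios of $K\to L$ and $L\to K$ are unchanged. By Proposition 3, $(x,1)$ is coherent. This proves both hardness assertions.

*Membership in NP.* We first show that g-coherence of an assignment of Aristotelian quantifiers to a family of arcs is decidable in polynomial time. Call the A-arcs and I-arcs *affirmative*. The assignment is g-coherent if and only if each strongly connected component $C$ of the affirmative arcs has a model in which the terms of $C$ are nonempty and all arcs with subject in $C$ have ratios in their quantifiers.

This condition is necessary by Proposition 1, because $C$ lies within a cluster. For sufficiency, in the model for $C$ make empty every term that is neither in $C$ nor the predicate of an affirmative arc from $C$. This violates no constraint. The ratios from these models define an assessment whose clusters are exactly the given components, since each positive arc leads to a term already reachable by affirmative arcs. Proposition 1 shows that it is coherent.

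For a fixed $C$, the A-arcs and E-arcs $X\to Y$ with $X\in C$ give the Horn clauses $\neg X\vee Y$ and $\neg X\vee\neg Y$. The required model exists if and only if each of the following is separately satisfiable together with these clauses: $X$ for each $X\in C$, $X\wedge Y$ for each I-arc from $C$, and $X\wedge\neg Y$ for each O-arc from $C$. This takes polynomial time.

If $e$ is not loose, a conclusive mood exists by Theorem 2. If $e$ is loose, a g-coherent mood is conclusive exactly when it ceases to be g-coherent on assigning A to $e$. Thus a conclusive mood can be guessed and verified in polynomial time. ∎

## 7. Concluding remarks.

We asked which quantifiers are needed to obtain a conclusion in every figure that admits one. Table 2 summarizes the answers.

| Assumption | Conclusion sought | Quantifiers needed in the premises | Recognizing the figures |
|---|---|---|---|
| full import | any nontrivial one | *Every* and *No* suffice | linear time |
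| import for $T$, with $S\in R(T)$ | any nontrivial one | *Every* and *No* suffice | linear time |
| no import | affirmative | *Every* suffices | linear time |
| no import | any nontrivial one | no finite set suffices | NP-hard |

*Table 2. Summary of Theorems 1–4.*

Two questions remain open. We have not shown that informativeness without import is in NP, and Theorem 3 rules out certificates consisting of moods over a fixed finite set of quantifiers. Moreover, Theorem 3(b) shows that a set of quantifiers which detects all informative figures must have infima in $(0,1)$ that come arbitrarily close to 0 or to 1. We do not know which of these sets are sufficient.
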